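# A Sharp Harnack Inequality on the Singularity Set of a Monotone Vector Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singularities of a continuous monotone vector field $X$ on a Hadamard manifold form a convex set $S$. We compare the rates at which $\|X\|$ grows away from $S$ at two points of the relative interior of $S$, with the best possible constant. If the curvature is at least $-\kappa^2$ and $S$ has no relative boundary, the constant for points at distance $d$ is $(e^{\kappa d}+\sqrt{e^{2\kappa d}-1})^2$, and an explicit field on hyperbolic space attains it. In particular, an error bound near one singularity implies an error bound near every singularity in the relative interior. We also prove a converse in which the metric may be chosen: if the singularities of a smooth field $X$ are nondegenerate and form a submanifold diffeomorphic to $\mathbb R^k$, $k\geqslant1$, and all trajectories of $-X$ converge, then $X$ is monotone for a Hadamard metric of constant curvature $-1$.

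**Key words.** error bound, extragradient algorithm, Hadamard manifold, Harnack inequality, monotone vector field.

## 1. Introduction

Ferreira, Lucambio Pérez and Németh [8] showed that the singularity set $S$ of a smooth monotone vector field on a Hadamard manifold is convex, and they gave an extragradient algorithm which finds a singularity when the curvature is constant. Their Example 6.1 is a field on the hyperbolic plane which vanishes along a geodesic. The nonzero eigenvalue of its linearization grows like $e^t$ along that geodesic. This suggests asking whether monotonicity restricts the behaviour of a field along $S$, and not only the shape of $S$.

Later work extended the theory to set-valued fields, see [12], and produced extragradient methods in variable curvature, see [1] and [10]. Linear convergence is usually derived from an *error bound* $\|X(z)\|\geqslant m\,d(z,S)$ near the limit point, see [15] for $\mathbb R^n$ and [16] for Hadamard manifolds. There the error bound is a hypothesis. For a convex function on $\mathbb R^n$, Jensen's inequality compares the growth of the function at different minimizers. We know of no earlier comparison of this kind for monotone fields, even in $\mathbb R^n$.

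Let $m(p)$ be the best local constant in the error bound at $p$, and let the curvature lie in $[-1,0]$. We prove that if a normalized geodesic $\gamma\colon(a,b)\to H$ lies in the relative interior of $S$, and $a<s<t<b$, then

$$m(\gamma(t))\leqslant e^{2\theta}m(\gamma(s)),\qquad \cosh^2\theta=\frac{\sinh(t-a)\sinh(b-s)}{\sinh(s-a)\sinh(b-t)},\quad\theta\geqslant0 .$$

The field need only be continuous, and the constant cannot be improved. For differentiable fields the same inequality holds for every singular value of $\nabla X$.

The example in [8] was meant to illustrate that a suitable metric can make a problem monotone, an idea developed in [4]. Metrics adapted to an attracting equilibrium are constructed in [9], with no control of the curvature. It is shown in [2] that a smooth, globally Polyak–Łojasiewicz function whose minimizers form a copy of $\mathbb R^k$ is convex for a complete flat metric. Our inequality rules out the analogous statement for vector fields. We prove that it becomes true with curvature $-1$ in place of curvature $0$.

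Section 2 fixes the notation. In Section 3 we study the second variation of a broken geodesic. In Section 4 we prove the inequality and construct the extremal fields. In Section 5 we construct the hyperbolic metric, and in Section 6 we apply the results to the algorithm of [8].

## 2. Basic Concepts

The Riemannian geometry that we use can be found in [14]. Manifolds are connected, and smooth means $C^\infty$. *From now on $H$ is a Hadamard manifold of dimension $n\geqslant2$.* A vector field $X$ on $H$ is *monotone* if

$$\langle X(p),\exp_p^{-1}q\rangle+\langle X(q),\exp_q^{-1}p\rangle\leqslant0\qquad(p,q\in H).\tag{2.1}$$

Equivalently, the derivative of the distance $d(p,q)$ in the direction $(X(p),X(q))$ is nonnegative. A smooth field is monotone if and only if the Lie derivative of the metric along it is positive semidefinite, that is, $\langle\nabla_vX,v\rangle\geqslant0$ for all $v$.

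Let $X$ be continuous and monotone, with $S=\{p:X(p)=0\}\neq\emptyset$. The set $S$ is convex, by the argument of [8]. Indeed, along a trajectory of $-X$, which exists by Peano's theorem, the distances to two singularities do not increase. A trajectory starting on the segment between them is therefore constant.

By [3], $S$ is the closure of a convex totally geodesic submanifold $S^\circ$ which is open in $S$, its *relative interior*. If $S=S^\circ$, we say that $S$ *has no boundary*; it is then a complete totally geodesic submanifold. For $q\in S^\circ$ put $N_q=(T_qS^\circ)^\perp$. Since $S\subset\exp_q(T_qS^\circ)$ and $\exp_q^{-1}$ is nonexpansive,

$$d(\exp_qw,S)=\|w\|\qquad(w\in N_q).\tag{2.2}$$

DEFINITION 1. For $p\in S$ and $\nu>0$, let

$$m_\nu(p)=\liminf_{z\to p,\ z\notin S}\frac{\|X(z)\|}{d(z,S)^\nu}\in[0,\infty],\qquad m(p)=m_1(p),$$

with the value $\infty$ if $S$ is a neighbourhood of $p$. We say that $X$ has an *error bound of order $\nu$* at $p$ if $m_\nu(p)>0$.

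Fix $\kappa\geqslant0$. Put $\operatorname{sn}r=\sinh(\kappa r)/\kappa$ and $\operatorname{ct}r=\kappa\coth(\kappa r)$, read as $r$ and $1/r$ when $\kappa=0$. For $a<s<t<b$ define $\theta\geqslant0$ by the cross ratio

$$\cosh^2\theta=\frac{\operatorname{sn}(t-a)\operatorname{sn}(b-s)}{\operatorname{sn}(s-a)\operatorname{sn}(b-t)}.\tag{2.3}$$

Infinite values of $a$ and $b$ are understood as limits. If both are infinite, $\cosh\theta=e^{\kappa(t-s)}$.

## 3. Broken Geodesics

In this section $\gamma\colon[a,b]\to H$ is a normalized geodesic segment along which the sectional curvature is at least $-\kappa^2$. Let $a<s<t<b$, $p=\gamma(s)$, $q=\gamma(t)$ and $\ell=t-s$. The function

$$\Phi(z,z')=d(\gamma(a),z)+d(z,z')+d(z',\gamma(b))$$

is smooth near $(p,q)$ and has a minimum there. Denote its Hessian at that point by $\mathcal I$. If a monotone field $X$ vanishes at $\gamma(a)$ and $\gamma(b)$, then (2.1), applied to each term, gives

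$$d\Phi\big(X(z),X(z')\big)\geqslant0.\tag{3.1}$$

Let $N$ be a nonzero parallel subbundle of $\gamma'^\perp$ which is invariant under $R(\cdot,\gamma')\gamma'$. Examples are $\gamma'^\perp$ itself and the normal bundle of a totally geodesic submanifold containing $\gamma$. Set

$$c=\frac1{\operatorname{sn}\ell},\qquad \alpha_1=\operatorname{ct}\ell+\operatorname{ct}(s-a),\qquad\alpha_2=\operatorname{ct}\ell+\operatorname{ct}(b-t).$$

The addition formulas give $\alpha_1\alpha_2=c^2\cosh^2\theta$, with $\theta>0$, and

$$\begin{aligned}\rho&:=\frac c{\alpha_2}=\frac{\operatorname{sn}(b-t)}{\operatorname{sn}(b-s)}<1,\\ \Delta&:=\alpha_1-c\rho=c\rho\sinh^2\theta=\operatorname{ct}(s-a)+\operatorname{ct}(b-s)\geqslant2\kappa .\end{aligned}\tag{3.2}$$

LEMMA 3.1. *The fibres $N_p$ and $N_q$ can be identified isometrically so that, on $N_p\times N_q$,*

$$\mathcal I\big((u,w),(x,y)\big)=\langle u,D_1x-Cy\rangle+\langle w,D_2y-Cx\rangle,$$

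*where $D_1,D_2,C$ are symmetric and positive definite. The operators $P_i=\alpha_iI-D_i$ and $Q=C-cI$ are positive semidefinite, and $\|P_i\|+\|Q\|\leqslant\Delta$ for $i=1,2$.*

*Proof.* Each diagonal block $D_i$ is a sum of two Hessians of distance functions. By the Hessian comparison theorem,

$$\Big(\frac1\ell+\frac1{s-a}\Big)I\leqslant D_1\leqslant\alpha_1I,\qquad\Big(\frac1\ell+\frac1{b-t}\Big)I\leqslant D_2\leqslant\alpha_2I .$$

By the second variation formula, $\mathcal I((u,0),(0,y))=-\langle u,Cy\rangle$, where $Cy=J'(s)$ and $J$ is the Jacobi field with $J(s)=0$, $J(t)=y$. This field is a section of $N$. By Rauch's theorem, the singular values of $C\colon N_q\to N_p$ lie in $[c,1/\ell]$. Identifying the fibres through the orthogonal factor in the polar decomposition of $C$ makes $C$ symmetric and positive definite. Finally, $\operatorname{ct}r-1/r\leqslant\kappa$ for all $r>0$, so

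$$\|P_i\|+\|Q\|\leqslant\kappa+\operatorname{ct}\ell-c=\kappa+\kappa\tanh(\kappa\ell/2)\leqslant\Delta .\qquad\square$$

The operators in Lemma 3.1 need not commute. The next lemma shows that they nevertheless give the same constant as in constant curvature. Put

$$\zeta=\rho e^\theta\sinh\theta,\qquad L=\rho+\zeta=\rho e^\theta\cosh\theta .$$

LEMMA 3.2. *Let $u,x\in N_p$ be unit vectors and $y=\rho x+\zeta u$. Then $\|y\|\leqslant L$, and*

$$\mathcal I\big((\mu u,w),(x,y)\big)<0\qquad\text{whenever }\mu>e^{2\theta}\text{ and }\|w\|\leqslant L .$$

*Proof.* The bound on $y$ is clear. We have

$$D_1x-Cy=T_1x-\zeta Cu,\qquad D_2y-Cx=\zeta D_2u-T_2x,$$

where $T_1=\Delta I-P_1-\rho Q$ and $T_2=\rho P_2+Q$. By Lemma 3.1, $0\leqslant T_i\leqslant\Delta I$.

If $0\leqslant T\leqslant\tau I$ and $v,v'$ are unit vectors, polarization gives

$$-\tfrac\tau4\|v-v'\|^2\leqslant\langle Tv,v'\rangle\leqslant\tau-\tfrac\tau4\|v-v'\|^2 .$$

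Hence, for every unit vector $v$,

$$\begin{aligned}E_1&:=\langle u,D_1x-Cy\rangle\leqslant\Delta-c\zeta-\tfrac\Delta4\|x-u\|^2,\\ E_2&:=\langle v,D_2y-Cx\rangle\leqslant\alpha_2\zeta-\tfrac{\alpha_2\zeta}4\|v-u\|^2+\tfrac\Delta4\|v-x\|^2 .\end{aligned}$$

By (3.2), $\Delta-c\zeta=-c\rho\sinh\theta\cosh\theta$. Thus $E_1<0$, and $e^{2\theta}(\Delta-c\zeta)+L\alpha_2\zeta=0$. Therefore

$$\frac{4(e^{2\theta}E_1+LE_2)}{L\Delta}\leqslant\|v-x\|^2-\frac{\alpha_2\zeta}\Delta\|v-u\|^2-\frac{e^{2\theta}}L\|x-u\|^2 .$$

The right side is nonpositive by the triangle and Cauchy–Schwarz inequalities, because

$$\frac\Delta{\alpha_2\zeta}+\frac L{e^{2\theta}}=\rho e^{-\theta}(\sinh\theta+\cosh\theta)=\rho<1 .$$

As $v$ is arbitrary, $L\|D_2y-Cx\|\leqslant-e^{2\theta}E_1$. The quantity in the statement is therefore at most $(\mu-e^{2\theta})E_1<0$. □

## 4. The Harnack Inequality

### 4.1. ERROR BOUNDS

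THEOREM 4.1. *Let $X$ be continuous and monotone on $H$. Let $\gamma\colon(a,b)\to S^\circ$ be a normalized geodesic along which the sectional curvature is at least $-\kappa^2$, where $-\infty\leqslant a<b\leqslant\infty$. If $a<s<t<b$, $p=\gamma(s)$ and $q=\gamma(t)$, then*

$$e^{-2\theta}m(p)\leqslant m(q)\leqslant e^{2\theta}m(p),\tag{4.1}$$

*with $\theta$ given by* (2.3). *Moreover, for each $\nu>0$, $m_\nu(p)>0$ if and only if $m_\nu(q)>0$.*

*Proof.* If $\dim S=n$, all these constants are infinite, so let $\dim S<n$. By shrinking the interval and passing to the limit, we may assume that $a,b$ are finite and $\gamma([a,b])\subset S^\circ$. We use Section 3 with $N$ the normal bundle of $S^\circ$. Reversing $\gamma$ does not change $\theta$, so it suffices to prove

$$m_\nu(q)\leqslant L^{1-\nu}\mu^\nu m_\nu(p)\qquad\text{for every }\mu>e^{2\theta}.\tag{4.2}$$

We begin with an observation. Suppose that $z_j\notin S$, $z_j\to o\in S^\circ$ and $X(z_j)/\|X(z_j)\|\to x$. By (2.1), $\langle x,\exp_o^{-1}z\rangle\leqslant0$ for all $z\in S$. Hence $x\in N_o$.

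For $w\in N_q$, let $\widehat X(w)$ be the parallel transport of $X(\exp_qw)$ to $q$, and let $G(w)$ be its component in $N_q$. The map $G$ is continuous, and $\langle G(w),w\rangle\geqslant0$ by (2.1). The observation shows that

$$\|\widehat X(w)-G(w)\|=o(\|G(w)\|)\qquad(w\to0).\tag{4.3}$$

Choose $z_j\to p$ realizing $m_\nu(p)$, and put $\varepsilon_j=d(z_j,S)$ and $\lambda_j=\|X(z_j)\|>0$. The projections $p_j$ of $z_j$ onto $S$ tend to $p$. So, for large $j$, $z_j=\exp_{p_j}(\varepsilon_ju_j)$ with $u_j\in N_{p_j}$ a unit vector. Passing to a subsequence, $u_j\to u$ and $X(z_j)/\lambda_j\to x$, where $u,x\in N_p$ are unit vectors. Let $y\in N_q$ be the vector of Lemma 3.2, and put $r_j=L\varepsilon_j/\mu$.

We claim that, for large $j$, the sphere $\|w\|=r_j$ in $N_q$ contains a point with $\|G(w)\|\leqslant L\lambda_j$. By (2.2) and (4.3), this proves (4.2).

Suppose that the claim fails along a subsequence. Then neither of the homotopies

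$$(1-\tau)G(w)+\tau w,\qquad G(w)-\tau\lambda_jy\qquad(0\leqslant\tau\leqslant1)$$

vanishes on the sphere. By Brouwer degree theory, there is $w_j$ with $\|w_j\|<r_j$ and $G(w_j)=\lambda_jy$. Put $z_j'=\exp_qw_j$. Then $X(z_j')/\lambda_j\to y$ by (4.3), and we may assume that $\mu w_j/\varepsilon_j\to w$, with $\|w\|\leqslant L$.

Let $\gamma_j$ be the geodesic with $\gamma_j(s)=p_j$ and $\gamma_j(t)=q$. Its velocity at $q$ is tangent to $S^\circ$ and tends to $\gamma'(t)$, so $\gamma_j([a,b])\subset S^\circ$ for large $j$. Define $\Phi_j$ as $\Phi$, with end points $\gamma_j(a)$ and $\gamma_j(b)$. Then $\Phi_j\to\Phi$ with all derivatives near $(p,q)$, and $d\Phi_j$ vanishes at $(p_j,q)$. Inequality (3.1) and Taylor's formula give

$$0\leqslant\frac\mu{\varepsilon_j\lambda_j}\,d\Phi_j\big(X(z_j),X(z_j')\big)\longrightarrow\mathcal I\big((\mu u,w),(x,y)\big).$$

This contradicts Lemma 3.2. □

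COROLLARY 4.1. *Let $X$ be continuous and monotone on $H$.*

(i) *If $X$ has an error bound of order $\nu$ at one point of $S$, then it has one at every point of $S^\circ$.*

(ii) *If $S$ has no boundary and the curvature is at least $-\kappa^2$, then*

$$m(q)\leqslant\Big(e^{\kappa d(p,q)}+\sqrt{e^{2\kappa d(p,q)}-1}\Big)^2m(p)\qquad(p,q\in S).\tag{4.4}$$

*Proof.* An error bound at one point also holds at nearby points of $S$, hence at some point of $S^\circ$. Any two points of $S^\circ$ are interior to a compact geodesic segment in $S^\circ$, and the curvature is bounded along that segment. This proves (i). For (ii), take $a=-\infty$ and $b=\infty$. □

*Remark.* In $\mathbb R^n$, inequality (4.1) extends to every maximal monotone operator $A$. Here $1/m(p)$ is the modulus of metric subregularity: the upper limit of $d(z,S)/\|y\|$ as $(z,y)\to(p,0)$ with $0\ne y\in A(z)$. Indeed, the map $(z,y)\mapsto(z+\lambda y,y)$ changes this quotient by at most $\lambda$. It carries the graph of $A$ onto that of its Yosida approximation, which is continuous, monotone and has the same zeros. Apply Theorem 4.1 and let $\lambda\to0$.

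### 4.2. SINGULAR VALUES

Write $\sigma_1(p)\geqslant\dots\geqslant\sigma_n(p)$ for the singular values of $\nabla X(p)$.

THEOREM 4.2. *Let $X$ be monotone and vanish on a normalized geodesic $\gamma\colon(a,b)\to H$ along which the sectional curvature is at least $-\kappa^2$. If $X$ is differentiable at $p=\gamma(s)$ and $q=\gamma(t)$, where $s<t$, then*

$$e^{-2\theta}\sigma_j(p)\leqslant\sigma_j(q)\leqslant e^{2\theta}\sigma_j(p)\qquad(1\leqslant j\leqslant n).$$

*In particular, $\nabla X(p)$ and $\nabla X(q)$ have the same rank.*

*Proof.* As before, we may work on a compact segment. Put $A_1=\nabla X(p)$ and $A_2=\nabla X(q)$. Since $\langle A_iv,v\rangle\geqslant0$ for all $v$, the range of $A_i$ is orthogonal to its kernel, which contains $\gamma'$. So it suffices to consider the restrictions of $A_i$ to $N=\gamma'^\perp$, and $j<n$. Taking $z=\exp_p\varepsilon x$ and $z'=\exp_q\varepsilon y$ in (3.1), dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we get

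$$\mathcal I\big((A_1x,A_2y),(x,y)\big)\geqslant0 .\tag{4.5}$$

Suppose that $\sigma_j(p)>e^{2\theta}\sigma_j(q)$. After multiplying $X$ by a positive constant, $\sigma_j(p)>e^{2\theta}$ and $\sigma_j(q)\leqslant1$. Then $\|A_1x\|>e^{2\theta}$ on the unit sphere of a $j$-dimensional subspace of $N_p$. Also, $\|A_2y\|\leqslant\|y\|$ on a subspace $E\subset N_q$ of codimension $j-1$.

The map $y(x)=\rho x+\zeta A_1x/\|A_1x\|$ is continuous and odd on this sphere. By the Borsuk–Ulam theorem, $y(x)\in E$ for some $x$. Then $\|A_2y(x)\|\leqslant L$, and Lemma 3.2 contradicts (4.5). Reversing $\gamma$ gives the other inequality. □

### 4.3. EXTREMAL EXAMPLES

Let $\mathbb H^n$ be the hyperbolic space of curvature $-1$. Other negative curvatures are obtained by scaling.

THEOREM 4.3. *Let $p\neq q$ in $\mathbb H^n$, $n\geqslant2$. There is a locally Lipschitz monotone field, vanishing exactly on the complete geodesic through $p$ and $q$, for which $m(p)=1$ and equality holds in* (4.4) *with $\kappa=1$. Smooth fields come arbitrarily close to equality. For finite $a<s<t<b$, the constant $e^{2\theta}$ in Theorems 4.1 and 4.2 is optimal both in $\mathbb R^n$ ($\kappa=0$) and in $\mathbb H^n$ ($\kappa=1$).*

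*Proof.* We first construct a Euclidean map. Given $v_-<v_1<v_2<v_+$, put

$$B_1=\frac{v_2-v_-}{v_1-v_-},\qquad B_2=\frac{v_+-v_1}{v_+-v_2},\qquad\cosh^2\theta=B_1B_2 .$$

Let $U,V$ be the continuous functions on $[v_-,v_+]$ which are affine on the three subintervals, vanish at $v_\pm$, equal $1$ at $v_1$, and satisfy

$$U(v_2)=\sqrt{B_1/B_2}\;e^{-\theta},\qquad V(v_2)=\sqrt{B_1/B_2}\;e^{\theta}.$$

The jumps of $U'/U$ at $v_1$ and $v_2$ are

$$\frac{U(v_2)-B_1}{v_2-v_1}\qquad\text{and}\qquad\frac{1/U(v_2)-B_2}{v_2-v_1}.$$

The jumps of $V'/V$ are their negatives, so $UV$ is $C^1$. On the slab $\mathbb R^{n-1}\times(v_-,v_+)$ define

$$F(u,v)=\big(f(v)u,\ h(v)\|u\|^2\big),\qquad f=\frac VU,\qquad h=-\frac{(UV)'}{2U^2}.$$

This map is locally Lipschitz and vanishes exactly where $u=0$. On each subinterval, $f'+2h=-2fU'/U$ and $h'=f(U'/U)^2$. Therefore

$$\big\langle DF(u,v)(\dot u,\dot v),(\dot u,\dot v)\big\rangle=f\,\Big\|\dot u-\frac{U'}U\,\dot v\,u\Big\|^2\geqslant0 .$$

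Thus $F$ is monotone, with $f(v_1)=1$ and $f(v_2)=e^{2\theta}$.

We transfer $F$ to $\mathbb H^n$ by the infinitesimal Pogorelov map of rigidity theory, see [11]. Write points of the hyperboloid model as $\xi=\xi_{n+1}(z,1)$ with $\|z\|<1$, and set

$$X(\xi)=\xi_{n+1}\big(F(z),\langle F(z),z\rangle\big).$$

The Lorentz product satisfies $\{X(\xi),\xi'\}=\xi_{n+1}\xi'_{n+1}\langle F(z),z'-z\rangle$, so $X$ is tangent to $\mathbb H^n$. With $d=d(\xi,\xi')$ we have $\exp_\xi^{-1}\xi'=(d/\sinh d)(\xi'+\{\xi,\xi'\}\xi)$. Hence the left side of (2.1) is

$$-\frac d{\sinh d}\,\xi_{n+1}\xi'_{n+1}\langle F(z)-F(z'),z-z'\rangle\leqslant0 .$$

The axis $u=0$ is a geodesic, with arc length $\tau$ given by $v=\tanh\tau$. This substitution turns $B_1B_2$ into (2.3) with $\kappa=1$.

Take $v_\pm=\pm1$ and place $p,q$ at $v_1,v_2$. Near a point of the axis,

$$\sinh d(\xi,S)=\xi_{n+1}\|u\|,\qquad\|X(\xi)\|=\xi_{n+1}f(v)\|u\|(1+o(1)).$$

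So $m=f$ on the axis, and equality holds in (4.4).

To obtain smooth fields, perform the construction on a slightly larger interval and mollify $F$ in $v$. An average of translates of a monotone map is monotone, and the values $f(v_1)$, $f(v_2)$ change arbitrarily little. The nonzero singular values on the axis all equal $f$.

For a finite segment, take such a smooth $F$ and add the normal cone operator of the closed slab $v_-\leqslant v\leqslant v_+$. The sum is maximal monotone. Its Yosida approximation with parameter $\lambda$ is a Lipschitz monotone map on $\mathbb R^n$ which vanishes exactly on the segment. Near interior points of the segment it equals $F\circ(I+\lambda F)^{-1}$, so there $m=\sigma_j=f/(1+\lambda f)$ for $j<n$. Let $\lambda\to0$. The transfer above gives the same conclusion in $\mathbb H^n$. □

## 5. Monotonicity in Constant Curvature

### 5.1. STATEMENT OF THE RESULT

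In flat space, Corollary 4.1 forces $m$ to be constant on a singularity set without boundary. In negative curvature it only limits how fast $m$ varies, and such a limit can be met by stretching $S$. We now show that, for nondegenerate fields, there is no further obstruction of a geometric nature.

In this section $M$ is a smooth $n$-manifold with no prescribed metric, and $X$ is a smooth vector field on $M$.

DEFINITION 2. Suppose that the singularity set $S$ is a submanifold of dimension $k$. A point $p\in S$ is *nondegenerate* if $DX(p)$ has $n-k$ eigenvalues with positive real part, counted with multiplicity.

We use the stable foliation theorem in the following form, see [7] and [6]. If every point of $S$ is nondegenerate, then the points whose trajectories under $-X$ converge to a point of $S$ form an open neighbourhood of $S$, and the limit map $\pi$ is smooth on it.

THEOREM 5.1. *Suppose that $S$ is a submanifold without boundary, of dimension $1\leqslant k<n$, and that all its points are nondegenerate. The following are equivalent:*

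(i) *$X$ is monotone for some Hadamard metric on $M$;*

(ii) *$S$ is diffeomorphic to $\mathbb R^k$, and every trajectory of $-X$ exists for all positive times and converges to a point of $S$;*

(iii) *$X$ is monotone for some Hadamard metric on $M$ of constant curvature $-1$.*

### 5.2. CONSTRUCTION OF THE METRIC

*Proof of Theorem 5.1.* Clearly (iii) implies (i). Assume (i). Then $S=\exp_p(T_pS)$ is diffeomorphic to $\mathbb R^k$. The flow of $-X$ is nonexpansive and fixes $S$, so it exists for all positive times. The set of points with convergent trajectories is open by the stable foliation theorem, and closed by nonexpansiveness and completeness. This gives (ii).

Assume (ii). We construct a monotone field on $\mathbb H^n$ which agrees with $X$ near $S$, and then extend this agreement along trajectories, as in global linearization theory, see [5]. Trajectories of $+X$ may escape in finite time, so the escape times must be matched as well.

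*Step 1: coordinates near $S$.* Identify $S$ with $\mathbb R^k$. Its normal bundle is trivial. Hence $s=\pi$ can be completed to coordinates $(s,y)\in\mathbb R^k\times\mathbb R^{n-k}$ on a neighbourhood of $S=\{y=0\}$. Since $\pi$ is constant on trajectories,

$$X=(0,F_s(y)),\qquad F_s(y)=A(s)y+O(\|y\|^2).$$

Replacing $y$ by $P(s)^{1/2}y$, where $P=\int_0^\infty e^{-\tau A^T}e^{-\tau A}\,d\tau$, we may assume that $A+A^T$ is positive definite.

Write $y=r\omega$ with $\|\omega\|=1$, and give $\mathbb R^{n-k}$ the metric $dr^2+\sinh^2r\,d\omega^2$. Choose a smooth function $0<\varepsilon(s)<1/4$ such that $F_s$ is defined, and $\langle\nabla_\eta F_s,\eta\rangle$ is positive definite, for $r\leqslant4\varepsilon(s)$. Then $dr(F_s)>0$ for $0<r\leqslant4\varepsilon(s)$.

By (ii), every nonconstant trajectory crosses $\Sigma=\{r=\varepsilon(s)\}$ exactly once, and transversally. Let $T\colon\Sigma\to(0,\infty]$ be the maximal forward existence time for $+X$. It is lower semicontinuous, and so is bounded away from zero on compact sets.

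*Step 2: a fast extension.* Take a smooth $\chi\colon\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Take a smooth nondecreasing $\psi$ which vanishes exactly on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. For a positive function $K(s)$, define $Z=(0,Z_s)$ on $\mathbb R^k\times\mathbb R^{n-k}$ by

$$Z_s=\chi(r/\varepsilon)F_s+K(s)\psi(r/\varepsilon)\,r^2\partial_r .$$

The covariant derivative of a radial field $v(r)\partial_r$ has eigenvalues $v'$ and, if $n-k>1$, $v\coth r$. Thus $\langle\nabla_\eta Z_s,\eta\rangle$ is positive definite outside $2\varepsilon\leqslant r\leqslant3\varepsilon$, and also on that set when $K(s)$ is large.

Let $c_0(s)>0$ be the minimum of $dr(F_s)$ on $\varepsilon\leqslant r\leqslant2\varepsilon$. The escape time $T_Z$ of $Z$ from $\Sigma$ satisfies

$$T_Z\leqslant\int_\varepsilon^{2\varepsilon}\frac{dr}{c_0+K\psi(r/\varepsilon)r^2}+\frac1{2K\varepsilon}.$$

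This tends to $0$ as $K\to\infty$, locally uniformly in $s$. We can therefore fix a smooth $K$ for which $T_Z<T$ and $\langle\nabla_\eta Z_s,\eta\rangle$ is positive definite everywhere.

For $r\geqslant1$ we have $Z=Kr^2\partial_r$, so $T_Z$ is smooth. Label each point of $\Sigma$ by the point $(s,\omega)$ at which its $Z$-trajectory crosses $r=1$. The function $T-T_Z$ is positive and lower semicontinuous, so it is an increasing limit of positive smooth functions. Splitting the increments by a partition of unity, we can write

$$T-T_Z=\sum_{j\geqslant1}c_j(s,\omega),\tag{5.1}$$

with each $c_j$ smooth, nonnegative and compactly supported.

*Step 3: the metric.* Let $g_0$ be a metric on $\mathbb R^k$ isometric to $\mathbb H^k$, where $\mathbb H^1=\mathbb R$. Then

$$g=\cosh^2r\;g_0+dr^2+\sinh^2r\;d\omega^2$$

is the metric of $\mathbb H^n$ in Fermi coordinates.

We may choose $g_0$ to dominate any given continuous metric on $\mathbb R^k$. Indeed, the hyperbolic metric in normal coordinates dominates the Euclidean one. Pull it back by the diffeomorphism $s\mapsto f(\|s\|^2)s$, with $f$ smooth, positive, increasing and sufficiently large.

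For a tangent vector $(\xi,\eta)$, the quadratic form $\frac12\mathcal L_Zg$ equals

$$\sinh r\cosh r\;dr(Z)\,\|\xi\|_{g_0}^2+\langle\partial_\xi Z_s,\eta\rangle+\langle\nabla_\eta Z_s,\eta\rangle .\tag{5.2}$$

Since $Z_s(0)=0$, there are positive continuous functions $\lambda(s)$ and $B(s)$ such that, for $r\leqslant2$,

$$\langle\nabla_\eta Z_s,\eta\rangle\geqslant\lambda\|\eta\|^2,\qquad dr(Z)\geqslant\lambda r,\qquad\|\partial_\xi Z_s\|\leqslant Br|\xi|,$$

where $|\xi|$ is the Euclidean norm. Choose $g_0$ so large that

$$2\lambda\|\xi\|_{g_0}\geqslant B|\xi|\qquad\text{and}\qquad\|d\log K\|_{g_0}\leqslant1 .$$

Then (5.2) is at least $\lambda(r\|\xi\|_{g_0}-\|\eta\|)^2\geqslant0$ for $r\leqslant2$.

*Step 4: matching the escape times.* Let $d'$ denote the differential in $(s,\omega)$, measured in the metric $g_0+d\omega^2$. Choose constants $\delta_j>0$ with

$$\delta_jK\,(c_j+\|d'c_j\|)\leqslant2^{-j}$$

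everywhere. Then choose smooth functions $b_j$, compactly supported in $(j+1,\infty)$, such that

$$0\leqslant b_j\leqslant\delta_j,\qquad b_j'\leqslant\delta_jr^{-2},\qquad\int_1^\infty b_j(r)\frac{dr}r=1 .$$

To obtain $b_j$, let it rise slowly to a small positive value, stay constant, and then decrease to zero. Since $\int^\infty dr/r=\infty$, the length of the constant part can be adjusted to make the integral equal to $1$.

Define $Y=Z$ for $r\leqslant2$, and for $r\geqslant1$ define

$$Y=v\,\partial_r,\qquad v=\frac rW,\qquad W=\frac1{Kr}+\sum_jc_j(s,\omega)b_j(r).$$

The sum is locally finite and the two definitions agree on their overlap, so $Y$ is smooth. For $r\geqslant1$,

$$\tfrac12\mathcal L_Yg=(\partial_rv)\,dr^2+dr\,d'v+v\sinh r\cosh r\,(g_0+d\omega^2).\tag{5.3}$$

By the choice of $\delta_j$, we have $\partial_rW\leqslant0$, and hence $\partial_rv\geqslant v/r$. Since $W\geqslant1/(Kr)$, we also have $\|d'\log v\|\leqslant1+r$. Now

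$$(1+r)^2\leqslant4+\tfrac83r^2\leqslant\frac{4\sinh r\cosh r}r .$$

So $\|d'v\|^2\leqslant4v\,(\partial_rv)\sinh r\cosh r$, and (5.3) is positive semidefinite. Together with Step 3, this shows that $Y$ is monotone for $g$.

The time that $Y$ takes from $r=1$ to infinity is $\int_1^\infty W\,dr/r=1/K+\sum_jc_j$, whereas $Z$ takes time $1/K$. By (5.1), the escape time of $Y$ from $\Sigma$ is exactly $T$.

*Step 5: the conjugacy.* The flows of $X$ and $Y$ identify $M\setminus S$ and $\{r>0\}$, respectively, with the same open set

$$\{(\sigma,\tau)\in\Sigma\times\mathbb R:\tau<T(\sigma)\}.$$

This gives a diffeomorphism between them which carries $X$ to $Y$. On $0<r<\varepsilon(s)$ the two fields coincide, so in our coordinates the diffeomorphism is the identity there. It therefore extends across $S$ to a diffeomorphism from $M$ onto $\mathbb R^k\times\mathbb R^{n-k}$. The pull-back of $g$ proves (iii). □

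For a field that is already monotone, Theorem 4.2 reduces the nondegeneracy hypothesis to a single point.

COROLLARY 5.1. *Let $X$ be smooth and monotone on $H$, with $1\leqslant\dim S<n$. Assume that $S$ has no boundary, which is automatic if $H$ and $X$ are real analytic. If one singularity is nondegenerate, then all are, and $X$ is monotone for a Hadamard metric of constant curvature $-1$.*

*Proof.* In the analytic case, a field vanishing on a geodesic segment vanishes on the complete geodesic, so $S$ has no boundary.

Let $k=\dim S$, and let $\phi_\tau$ be the flow of $-X$. For $\tau>0$ it is nonexpansive, so the field $z\mapsto-\exp_z^{-1}\phi_\tau(z)$ is monotone, see [13]. This field vanishes on $S$, and its derivative there is $I-e^{-\tau\nabla X}$. The derivative has rank $n-k$ at the nondegenerate point, hence at every $q\in S$ by Theorem 4.2. Its kernel is therefore exactly $T_qS$, for every $\tau>0$.

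It follows that $\nabla X(q)$ has kernel $T_qS$ and no nonzero imaginary eigenvalue. Its range is orthogonal to its kernel, so the eigenvalue $0$ has algebraic multiplicity $k$. By monotonicity, the other eigenvalues have positive real part. Apply Theorem 5.1. □

## 6. Extragradient Method

The algorithm of [8] uses $0<\delta<1$ and trial steps $\beta_i\in[\beta^-,\beta^+]\subset(0,\infty)$. Given $p_i$, put $\gamma_i(t)=\exp_{p_i}(-tX(p_i))$. Let $t_i$ be the first of $\beta_i,\beta_i/2,\dots$ for which

$$\langle\gamma_i'(t_i),X(\gamma_i(t_i))\rangle\leqslant-\delta\|X(p_i)\|^2,$$

and put $q_i=\gamma_i(t_i)$. The next iterate is the projection of $p_i$ onto $\{z:\langle\exp_{q_i}^{-1}z,X(q_i)\rangle\leqslant0\}$.

It is shown in [8, Section 7.2] that, if the curvature is constant and $S\ne\emptyset$, the iterates converge to some $p_*\in S$ and

$$d^2(p_{i+1},z)\leqslant d^2(p_i,z)-d^2(p_i,p_{i+1})\qquad(z\in S).\tag{6.1}$$

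The limit is not known in advance, but by Corollary 4.1 the error bound may be checked at any singularity.

COROLLARY 6.1. *Let $H$ have constant curvature, and let $X$ be locally Lipschitz and monotone, with an error bound of order $1$ at some singularity. If $p_*\in S^\circ$, then $p_i\to p_*$ at a geometric rate. In particular, the rate is geometric from every starting point for the fields of Corollary 5.1, when the algorithm is run in the hyperbolic metric given there.*

*Proof.* We follow the usual argument, see [15]. All iterates and trial points lie in a compact ball, on which $X$ has a Lipschitz constant $\Lambda>0$. Then

$$t_i\geqslant\tau:=\min\Big\{\beta^-,\frac{1-\delta}{2\Lambda}\Big\},\qquad\|X(q_i)\|\leqslant(1+\Lambda\beta^+)\|X(p_i)\| .$$

The line search gives $\langle\exp_{q_i}^{-1}p_i,X(q_i)\rangle\geqslant\delta\tau\|X(p_i)\|^2$. Since $\exp_{q_i}^{-1}$ is nonexpansive,

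$$d(p_i,p_{i+1})\geqslant\frac{\delta\tau}{1+\Lambda\beta^+}\|X(p_i)\| .$$

By Corollary 4.1, $m(p_*)>0$. So (6.1) shows that $d(p_i,S)$ eventually decreases geometrically, and also that $d(p_i,p_*)\leqslant2d(p_i,S)$. For the last assertion, a nondegenerate singularity has an error bound of order $1$ in every smooth metric. □

## 7. Final Remarks

The restriction to the relative interior in Corollary 4.1 is necessary. Let $\psi$ be smooth, nondecreasing and zero exactly on $(-\infty,0]$. The monotone field $(u,v)\mapsto(u,\psi(v))$ on $\mathbb R^2$ has $m=1$ on $S^\circ$, but no error bound of any order at the origin.

The curvature $-1$ in Theorem 5.1 cannot be replaced by $0$. The field $(p_2\sinh p_1,\,1-\cosh p_1)$ of [8, Example 6.1] has the nonconstant eigenvalue $p_2$ along its line of singularities. By Theorem 4.2, it is monotone for no flat Hadamard metric. Completeness matters here. The symmetric part of its Jacobian is $\operatorname{diag}(p_2\cosh p_1,0)$, so, contrary to what is stated in [8], it is monotone for the incomplete Euclidean metric of the half-plane.

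Theorem 5.1 is an existence result. Its metric is built from the flow of $X$, so it does not by itself give a way of computing singularities. We have not determined the best constant in (4.2) for $\nu\neq1$.

## References

1. Batista, E.E.A., Bento, G.C. and Ferreira, O.P. (2020), An extragradient-type algorithm for variational inequality on Hadamard manifolds, *ESAIM Control Optim. Calc. Var.*, 26, 63.
2. Boumal, N., Criscitiello, C. and Rebjock, Q. (2026), Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares, arXiv:2604.07972.
3. Cheeger, J. and Gromoll, D. (1972), On the structure of complete manifolds of nonnegative curvature, *Ann. of Math.*, 96, 413–443.
4. da Cruz Neto, J.X., Ferreira, O.P., Lucambio Pérez, L.R. and Németh, S.Z. (2006), Convex- and monotone-transformable mathematical programming problems and a proximal-like point method, *J. Global Optim.*, 35, 53–69.
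5. Eldering, J., Kvalheim, M. and Revzen, S. (2018), Global linearization and fiber bundle structure of invariant manifolds, *Nonlinearity*, 31, 4202–4245.
6. Falconer, K.J. (1983), Differentiation of the limit mapping in a dynamical system, *J. London Math. Soc.*, 27, 356–372.
7. Fenichel, N. (1979), Geometric singular perturbation theory for ordinary differential equations, *J. Differential Equations*, 31, 53–98.
8. Ferreira, O.P., Lucambio Pérez, L.R. and Németh, S.Z. (2005), Singularities of monotone vector fields and an extragradient-type algorithm, *J. Global Optim.*, 31, 133–151.
9. Giesl, P. (2015), Converse theorems on contraction metrics for an equilibrium, *J. Math. Anal. Appl.*, 424, 1380–1403.
10. Hu, Z., Wang, G., Wang, X., Wibisono, A., Abernethy, J. and Tao, M. (2024), Extragradient type methods for Riemannian variational inequality problems, *Proc. Mach. Learn. Res.*, 238, 2080–2088.
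11. Izmestiev, I. (2009), Projective background of the infinitesimal rigidity of frameworks, *Geom. Dedicata*, 140, 183–203.
12. Li, C., López, G. and Martín-Márquez, V. (2009), Monotone vector fields and the proximal point algorithm on Hadamard manifolds, *J. London Math. Soc.*, 79, 663–683.
13. Németh, S.Z. (1999), Monotonicity of the complementary vector field of a nonexpansive map, *Acta Math. Hungar.*, 84, 189–197.
14. Sakai, T. (1996), *Riemannian Geometry*, Translations of Mathematical Monographs 149, American Mathematical Society, Providence, R.I.
15. Tseng, P. (1995), On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.*, 60, 237–252.
16. Wang, J., Li, C., López, G. and Yao, J.-C. (2016), Proximal point algorithms on Hadamard manifolds: linear convergence and finite termination, *SIAM J. Optim.*, 26, 2696–2729.
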